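# Contextual Sensor Cascades Under Dominance: Regret and the Asymmetry of the Context Set

Claude

*Autonomous unpublished manuscript*

## I. Problem Setup

Hanawal, Wang, Saligrama and Szepesvári[^1] showed that a dominance assumption lets a learner choose between two sensors without seeing any label. They also formulated two extensions without analyzing them: a cascade of many sensors, and a difference of error rates that is linear in a context. We combine the two and ask how many of the sensors the learner has to pay for in its regret.

There are $N+1\ge2$ sensors, numbered $0,\dots,N$, and known costs $c_1,\dots,c_N\ge0$. Contexts lie in a known convex body $\mathcal C\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. Write $[k]=\{1,\dots,k\}$. In round $t$:

- An adversary, who may use the past, reveals $x_t\in\mathcal C$.
- The learner chooses an action $I_t\in\{0,\dots,N\}$.
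- A binary label $y_t$ and binary predictions $\hat y_t^0,\dots,\hat y_t^N$ are drawn from an unknown law that depends only on $x_t$.
- The learner sees $\hat y_t^0,\dots,\hat y_t^{I_t}$ and incurs the unobserved loss $\mathbf 1\{\hat y_t^{I_t}\ne y_t\}+\sum_{j\le I_t}c_j$.

Let $\gamma_k(x)$ be the error rate of sensor $k$ at context $x$. Define the gain of sensor $k$, the cumulative gain and the net benefit by

$$g_k=\gamma_{k-1}-\gamma_k,\qquad G_k=\sum_{j\in[k]}g_j,\qquad H_k=G_k-\sum_{j\in[k]}c_j .$$

The regret is

$$R_T=\sum_{t=1}^T\Big(\max_kH_k(x_t)-H_{I_t}(x_t)\Big).$$

**Assumptions:** For each $k\in[N]$,

$$\hat y^{k-1}=y\implies\hat y^{k}=y\quad\text{almost surely, at every }x\in\mathcal C,\tag{1}$$

$$g_k\text{ is an affine function on }\mathcal C.\tag{2}$$

These are the dominance assumption and the linear model of Hanawal et al., with an intercept allowed.

As they observed, dominance makes gains observable. Let $X_{t,k}=\mathbf 1\{\hat y_t^{k-1}\ne\hat y_t^k\}$. By (1), the prediction changes at most once along the cascade, and only from wrong to right. Hence $X_{t,k}$ has conditional mean $g_k(x_t)$, we have $\sum_kX_{t,k}\le1$, and

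$$g_k\ge0,\qquad \sum_kg_k\le1\qquad\text{on }\mathcal C.\tag{3}$$

**Asymmetry:** The Minkowski asymmetry of a convex body $\mathcal B$ is

$$\alpha(\mathcal B)=\min\{\lambda>0:\ z-\mathcal B\subset\lambda(\mathcal B-z)\text{ for some }z\in\mathcal B\}.$$

It is a continuous affine invariant, ranging from $1$ for centrally symmetric bodies to $\dim\mathcal B$ for simplices. Put $r=\min\{N,d\}$ and

$$\alpha_N=\max\{\alpha(\Pi\,\mathcal C):\ \Pi\text{ an orthogonal projection of rank between }1\text{ and }r\}.$$

Thus $1\le\alpha_N\le r$.

**Results:** The gains have $N(d+1)$ unknown parameters, and standard linear bandit methods give regret $\tilde O(\sqrt{NdT})$, where tildes hide logarithmic factors. We show that $N$ should be replaced by $\alpha_N$. Under (1) and (2), for every convex body and for worst-case costs, the minimax regret is

$$\tilde\Theta\big(\sqrt{\alpha_N\,d\,T}\big)$$

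once $T$ exceeds a fixed polynomial in $d$. For $N\le d$, the regret therefore grows like $N^{1/2}$ on a simplex, like $N^{1/4}$ on the nonnegative part of the Euclidean ball, and at most logarithmically in $N$ on a ball or a cube.

Two further results show where this geometry comes from. With i.i.d. contexts, regret $\tilde O(\sqrt{dT})$ is attainable on every body (Section III). Without dominance, regret of order $\sqrt{NdT}$ is unavoidable on every body for large $T$, even when all labels are revealed (Section IV).

## II. Algorithm and Regret Bounds

Fix a simplex of maximum volume in $\mathcal C$, and let $\xi(x)\in\mathbb R^{d+1}$ be the barycentric coordinates of $x$. Maximality gives $\|\xi(x)\|_\infty\le1$ on $\mathcal C$. Every affine function equals $w'\xi$, where $w$ lists its values at the vertices. Write $\xi_t=\xi(x_t)$.

A *block* is a set $B=\{(j-1)2^l+1,\dots,j2^l\}\subset[N]$. There are $L=1+\lfloor\log_2N\rfloor$ levels $l$. The binary expansion of $k$ partitions $[k]$ into at most $L$ blocks. Set $g_B=\sum_{k\in B}g_k$ and $X_{t,B}=\sum_{k\in B}X_{t,k}\in\{0,1\}$.

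The algorithm runs one Vovk–Azoury–Warmuth regression[^2] per block. It then goes as deep as a random tolerance permits, which is a variant of inverse gap weighting.[^3]

> **Algorithm 1**
>
> **Input:** $\eta>0$. **Initialization:** $V_B\leftarrow I$ and $\zeta_B\leftarrow0$ for every block $B$.
>
> **for** $t=1,\dots,T$:
> 1. For every block, set $\hat g_{t,B}=\xi_t'(V_B+\xi_t\xi_t')^{-1}\zeta_B$.
> 2. Let $\hat G_k$ be the sum of $\hat g_{t,B}$ over the partition of $[k]$, clipped to $[0,1]$.
> 3. Set $\hat H_k=\hat G_k-\sum_{j\le k}c_j$ and $\hat\Delta_k=\max_j\hat H_j-\hat H_k$.
> 4. Draw $U$ uniformly from $(0,1)$ and set $\tau=\min\{2,(1/U-1)/\eta\}$.
> 5. Play $I_t=\max\{k:\hat\Delta_k\le\tau\}$.
> 6. For each $B\subset[I_t]$, add $\xi_t\xi_t'$ to $V_B$ and $X_{t,B}\,\xi_t$ to $\zeta_B$.

**Theorem 1:** Assume (1) and (2), and take $\eta=L^{-1}\sqrt{T/((1+\alpha_N)(d+1))}$. For all costs, all adversaries and all $T$, Algorithm 1 satisfies

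$$\mathbb E R_T\le3L\,\big(1+\log(1+T)\big)\sqrt{(1+\alpha_N)(d+1)T}.$$

**Theorem 2:** There is an absolute constant $C_0$ with the following property. For every convex body $\mathcal C\subset\mathbb R^d$ and every $N$, there are costs such that, for $T\ge C_0d^3r^{11}$, every policy has

$$\mathbb ER_T\ge C_0^{-1}\sqrt{\alpha_N\,d\,T}$$

on some instance satisfying (1) and (2), with a context sequence fixed in advance. This remains true if $y_t$ is revealed after each round.

The constant and the threshold on $T$ are not optimized. We do not determine the minimax regret below the threshold.

### A. Regret Analysis

The first lemma is a form of a theorem of Matsumoto and Kimura.[^4] We include a short proof.

**Lemma 1:** Let $\mathcal B\subset\mathbb R^n$ be a convex body and $\alpha=\alpha(\mathcal B)$.

(i) If finitely many affine functions satisfy $f_i\ge0$ and $\sum_if_i\le1$ on $\mathcal B$, then $\sum_i\max_{\mathcal B}f_i\le1+\alpha$.

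(ii) There are affine functions $\phi_0,\dots,\phi_n$ with $\phi_i(\mathcal B)=[0,1]$, and a probability vector $\pi$, such that $\sum_i\pi_i\phi_i\equiv1/(1+\alpha)$.

*Proof:* The inclusion $z-\mathcal B\subset\lambda(\mathcal B-z)$ says that $((1+\lambda)z-x)/\lambda\in\mathcal B$ for all $x\in\mathcal B$. For $\lambda=\alpha$ and an optimal $z$, this gives $f_i(x)\le(1+\alpha)f_i(z)$. Maximizing over $x$ and summing proves (i).

Let $\Phi$ be the compact set of affine functions with $\phi(\mathcal B)=[0,1]$. Since $\mathcal B=\bigcap_{\phi\in\Phi}\{\phi\ge0\}$, the inclusion is equivalent to $\min_\Phi\phi(z)\ge1/(1+\lambda)$. Hence $\max_{z\in\mathbb R^n}\min_\Phi\phi(z)=1/(1+\alpha)$. At a maximizer, zero lies in the convex hull of the gradients of the minimizing functions. Carathéodory's theorem gives (ii). ∎

Apply (i) to the coordinate functions on the image $(g_1,\dots,g_N)(\mathcal C)$. This image is a point or is affinely equivalent to a projection of $\mathcal C$ of rank at most $r$. In both cases (3) yields

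$$\sum_{k=1}^N\max_{\mathcal C}g_k\le1+\alpha_N.\tag{4}$$

Since $X_{t,k}$ has conditional variance at most $g_k(x_t)$, inequality (4) limits the total noise even when each sensor is examined at its own worst context.

**Lemma 2:** For every block $B$, with $v_B=\max_{\mathcal C}g_B$,

$$\mathbb E\sum_{t:\,B\subset[I_t]}\big(\hat g_{t,B}-g_B(x_t)\big)^2\le v_B(d+1)\big(1+\log(1+T)\big).$$

*Proof:* Index the rounds with $B\subset[I_t]$ by $s$ and drop the subscript $B$. Let $V_s,\zeta_s$ be the values after the update, and let $h_s=\xi_s'V_s^{-1}\xi_s$. The identity $V_{s-1}^{-1}=V_s^{-1}+V_s^{-1}\xi_s\xi_s'V_s^{-1}/(1-h_s)$ gives

$$\zeta_s'V_s^{-1}\zeta_s\le\zeta_{s-1}'V_{s-1}^{-1}\zeta_{s-1}-\hat g_s^2+2X_s\hat g_s+X_s^2h_s .$$

For the final values $V,\zeta$, the minimum over $w$ of $\|w\|^2+\sum_s(X_s-w'\xi_s)^2$ equals $\sum_sX_s^2-\zeta'V^{-1}\zeta$. Summing over $s$ therefore shows that, for every $w$,

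$$\sum_s\big[(X_s-\hat g_s)^2-(X_s-w'\xi_s)^2\big]\le\|w\|^2+\sum_sX_s^2h_s .$$

Choose $w$ with $g_B=w'\xi$. Then $\|w\|^2\le(d+1)v_B^2\le(d+1)v_B$. Given the past, the context and the action, the bracket has mean $(\hat g_s-g_B(x_s))^2$, and $X_s^2=X_s$ has mean at most $v_B$. Finally, $h_s=1-\det V_{s-1}/\det V_s$, so $\sum_sh_s\le\log\det V\le(d+1)\log(1+T)$. ∎

*Proof of Theorem 1:* Let $e_t(k)=\max_{j\le k}|\hat G_j-G_j(x_t)|$. By Cauchy–Schwarz,

$$e_t(I_t)^2\le L\sum_{B\subset[I_t]}(\hat g_{t,B}-g_B(x_t))^2 .$$

By (4), the numbers $v_B$ on each level sum to at most $1+\alpha_N$. Lemma 2 now gives

$$\mathbb E\sum_te_t(I_t)^2\le L^2(1+\alpha_N)(d+1)\big(1+\log(1+T)\big).\tag{5}$$

Condition on the past and on $x_t$, writing $\mathbb E_t$ for the conditional expectation. Let $k^*$ be an optimal action. The regret of the round is at most

$$\tau-\hat\Delta_{k^*}+e_t(k^*)+e_t(I_t).$$

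Clipping ensures $\hat\Delta_{k^*}\le2$. So the conditional probability $p$ of $I_t\ge k^*$ is at least $1/(1+\eta\hat\Delta_{k^*})$. As $e_t$ is nondecreasing,

$$e_t(k^*)\le\frac{\eta p}4e_t(k^*)^2+\frac1{\eta p}\le\frac\eta4\,\mathbb E_t\,e_t(I_t)^2+\frac1\eta+\hat\Delta_{k^*}.$$

Also $e_t(I_t)\le\frac\eta4e_t(I_t)^2+\frac1\eta$ and $\mathbb E\tau=\log(1+2\eta)/\eta$. Therefore

$$\mathbb ER_T\le\frac{T(2+\log(1+2\eta))}{\eta}+\frac\eta2\,\mathbb E\sum_te_t(I_t)^2 .$$

Substitute (5) and the value of $\eta$, and use $2\eta\le T$. ∎

### B. Lower Bound Analysis

The adversary will make deeper and deeper sensors worth considering, so that each must be learned afresh at contexts where its gain is large. A tight example for (4) is not enough for this. One cost vector must also make each of these sensors optimal at such a context. The following definition records what is needed.

Fix the constants $b=100$, $A=1+64b^2$ and $a=1/(32A)$. A *ladder* of length $n$, height $v>0$ and margin $\kappa>0$ consists of:

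- affine functions $f_1,\dots,f_n\ge0$ with $\sum_jf_j\le1/8$ on $\mathcal C$;
- costs $\bar c_1,\dots,\bar c_n\ge0$;
- a nonempty set $\mathcal K\subset[n]$, and points $z_0$ and $z_k$ ($k\in\mathcal K$) of $\mathcal C$.

With $\bar H_k=\sum_{j\in[k]}(f_j-\bar c_j)$, we require for every $k\in\mathcal K$:

- **(L1)** $\bar H_k(z_k)\ge\bar H_j(z_k)+\kappa$ for all $j\in\{0,\dots,n\}\setminus\{k\}$.
- **(L2)** $f_k(z_k)\ge v$.
- **(L3)** $\bar H_k(z_0)\le-a$, and $\bar H_j(z_0)\le\bar H_k(z_0)$ for all $j>k$.

**Lemma 3:** There is a ladder of length at most $r$ with $\kappa\ge1/(16br)$ and $|\mathcal K|\,v\ge(1+\alpha_N)/(256bA)$.

*Proof:* If $1+\alpha_N\le42A$, choose an affine $\phi$ with $\phi(\mathcal C)=[0,1]$. Take $f_1=\phi/8$, $\bar c_1=1/16$, $\phi(z_0)=0$ and $\phi(z_1)=1$. This ladder has $v=1/8$ and $\kappa=1/16$, which suffices. From now on assume $1+\alpha_N>42A$.

*Step 1: a random cascade.* Apply Lemma 1(ii) to a projection of rank $n\le r$ that attains $\alpha_N$, and view the resulting functions as functions on $\mathcal C$. Take $\lfloor2n\pi_i\rfloor$ copies of $\phi_i$. There are more than $2n-(n+1)$ copies in total, so we can keep exactly $n$. After renaming,

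$$\phi_i(\mathcal C)=[0,1]\quad(i\in[n]),\qquad\sum_{i=1}^n\phi_i\le\Lambda:=\frac{2n}{1+\alpha_N}.$$

In particular $\Lambda\ge1$ and $n>21A\Lambda$.

Give the functions independent uniform positions $u_1,\dots,u_n\in[0,1]$, and define

$$F_x(u)=\sum_{j:\,u_j\le u}\phi_j(x),\qquad M(u)=\mathbb E\max_{x\in\mathcal C}F_x(u).$$

The function $M$ is continuous and $M(1/A)\le\Lambda$. For $0<u\le20/n$,

$$M(u)\ge1-(1-u)^n\ge\frac{nu}{1+nu}>A\Lambda u.$$

Hence the equation $M(u)=A\Lambda u$ has a smallest positive root $u^*$. It satisfies $20/n<u^*\le1/A$, and $M(u)\ge A\Lambda u$ on $[0,u^*]$.

We charge $\lambda=b\Lambda$ per unit of position, so that stopping at $u$ has net benefit $F_x(u)-\lambda u$. Fix any $z_0\in\mathcal C$.

In Steps 2 and 3, fix $i$ and condition on $u_i=u\in[u^*/2,u^*]$. Let $\mathcal P=\{j:u_j<u\}$. Let $\bar x=\bar x(\mathcal P)$ maximize $\sum_{j\in\mathcal P}\phi_j$, and call the maximum $W$. With $w_i$ a fixed maximizer of $\phi_i$, set

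$$z_i=\Big(1-\frac1{8b}\Big)w_i+\frac1{8b}\,\bar x .$$

This point depends on which functions precede $i$, but not on their order. That is what allows us to control all competing stopping positions.

*Step 2: earlier positions are worse.* Omitting $i$ lowers $M(u)$ by at most $u$. Thus $\mathbb EW\ge M(u)-u\ge64b^2\Lambda u$.

Omitting an index $j$ lowers $W$ by at most $\phi_j(\bar x)\mathbf 1\{j\in\mathcal P\}\le1$, and these bounds sum to $W$. The Efron–Stein inequality gives $\operatorname{Var}W\le\mathbb EW$. By Chebyshev's inequality,

$$W\ge32b^2\Lambda u-b\tag{6}$$

except with probability at most $\mathbb EW/(\mathbb EW/2+b)^2\le1/(2b)$.

Given $\mathcal P$, the positions of its elements are independent and uniform on $[0,u]$. For $0\le h\le u$, the sum

$$Y(h)=\sum_{j\in\mathcal P}\phi_j(\bar x)\mathbf 1\{u_j>u-h\}$$

therefore has mean $Wh/u$ and variance at most $Wh/u$. Consider the values $h_l\le u$ at which this mean equals $4b\,2^l$, for $l=0,1,\dots$. By Chebyshev's inequality, every $Y(h_l)$ is at least half its mean, except with probability at most $\sum_l1/(b2^l)\le2/b$. On that event, monotonicity of $Y$ gives $Y(h)\ge Wh/(4u)-b$ for all $h\le u$.

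Combined with (6), this yields $Y(h)\ge8b^2\Lambda h-2b$. Since $\phi_i(z_i)\ge3/4$ and all the $\phi_j$ are nonnegative,

$$F_{z_i}(u)-F_{z_i}(u-h)\ge\frac34+\frac{Y(h)}{8b}\ge\frac12+\lambda h\qquad(0<h\le u).\tag{7}$$

*Step 3: later positions are worse.* Given $\mathcal P$, the point $z_i$ is fixed and the later positions are independent and uniform on $(u,1]$. For $x\in\{z_0,z_i\}$, the ratio $(F_x(u+h)-F_x(u))/h$ is a nonnegative martingale as $h$ decreases from $1-u$. Its mean is at most $\Lambda/(1-u)\le2\Lambda$. By Doob's inequality, except with probability at most $8/b$,

$$F_x(u+h)-F_x(u)\le\lambda h/2\qquad(x\in\{z_0,z_i\},\ 0<h\le1-u).\tag{8}$$

Call $i$ *good* if (7) and (8) hold and no position lies in $(u,u+1/(bn))$. The last condition fails with probability at most $1/b$. In total, $i$ fails to be good with conditional probability at most $12/b$.

*Step 4: choosing an outcome.* The expected number of positions in $[u^*/2,u^*]$ is $\mu=nu^*/2>10$. The inequalities of Chebyshev and Markov give the following bounds.

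| Event | Failure probability at most |
|---|---|
| At least $\mu/2$ positions lie in $[u^*/2,u^*]$ | $4/\mu$ |
| At most $\mu/4$ of these are not good | $48/b$ |
| $\max_xF_x(u^*)\le bA\Lambda u^*$ | $1/b$ |
| $F_{z_0}(u^*)\le\lambda u^*/4$ | $4/b$ |

The bounds sum to less than one. Fix an outcome with distinct positive positions in which all four events occur.

Put $Z=8bA\Lambda u^*$. List the functions with $u_j\le u^*$ in order of position, with gains $\phi_j/Z$ and cumulative costs $\lambda u_j/Z$. These gains sum to at most $1/8$. Let $\mathcal K$ consist of the good indices with positions in $[u^*/2,u^*]$.

By (7) and (8), condition (L1) holds with

$$\kappa=\frac1Z\min\Big\{\frac12,\frac\lambda{2bn}\Big\}=\frac1{16bAnu^*}\ge\frac1{16br}.$$

Condition (L2) holds with $v=1/(2Z)$. For $k\in\mathcal K$ we have $\bar H_k(z_0)\le-\lambda u^*/(4Z)=-a$, and the rest of (L3) follows from (8). Finally,

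$$|\mathcal K|\,v\ge\frac{nu^*}{16Z}=\frac{1+\alpha_N}{256bA}.\qquad∎$$

**Lemma 4:** There is an absolute constant $C_1$ with the following property. Given a ladder of length $n\le N$, there are costs such that, for $T\ge C_1d^3n^5\kappa^{-6}$, every policy has $\mathbb ER_T\ge C_1^{-1}\sqrt{|\mathcal K|\,v\,d\,T}$ on some instance satisfying (1) and (2), with a fixed context sequence. This holds even if labels are revealed.

*Proof:* The definition of a ladder implies $v,\kappa\le1/8$. Set

$$m=\Big\lfloor\frac T{d|\mathcal K|}\Big\rfloor,\qquad\varepsilon^2=\frac{av}{48m}.$$

Then $m\ge T/(2d|\mathcal K|)$, and

$$\varepsilon^2T\le dn,\qquad\varepsilon\le\frac{\kappa^3}{\sqrt{C_1}\,dn^2},\qquad\varepsilon T\ge\sqrt{a|\mathcal K|vdT/48}.\tag{9}$$

*Step 1: $d$ directions for each $k\in\mathcal K$.* Let $Q_k=(1-\kappa)z_k+\kappa\,\mathcal C$. Each difference $\bar H_k-\bar H_j$ varies by at most $1/8$ over $\mathcal C$. So on $Q_k$ we have $\bar H_k-\bar H_j\ge\kappa/2$ for $j\ne k$. We also have $f_k\ge v/2$ there.

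Choose $q_{k1},\dots,q_{kd}\in Q_k$ to maximize $|\det(q_{k1}-z_0,\dots,q_{kd}-z_0)|$. The maximum is positive because $Q_k$ has interior points. Let $\psi_{ki}$ be the affine function with $\psi_{ki}(z_0)=0$ and $\psi_{ki}(q_{kj})=\mathbf 1\{i=j\}$. Cramer's rule gives $|\psi_{ki}|\le1$ on $Q_k$, and hence $|\psi_{ki}|\le2/\kappa$ on $\mathcal C$.

*Step 2: the instances.* For $\sigma\in\{\pm1\}^{\mathcal K\times[d]}$, put $D_k=\varepsilon\sum_i\sigma_{ki}\psi_{ki}$ if $k\in\mathcal K$, and $D_k=0$ otherwise. For large $C_1$, (9) gives $\varepsilon\le\kappa/4$ and

$$|D_k|\le\min\{a\kappa/8,\ 1/(32n)\}\quad\text{on }\mathcal C.\tag{10}$$

Let the label be a fair coin. Independently, draw $J\in\{0,\dots,n+1\}$ with

$$\Pr\{J\le k\mid x\}=\frac12+\sum_{j\in[k]}f_j(x)+\frac k{8n}+D_k(x),\qquad0\le k\le n.$$

Sensor $k\le n$ is correct exactly when $J\le k$. By (10), $g_k\ge f_k+1/(16n)$ for $k\in[n]$, and all error rates lie in $[1/5,1/2]$. So the law is well defined and satisfies (1) and (2).

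With costs $c_k=\bar c_k+1/(8n)$, we have $H_k=\bar H_k+D_k$ for $k\le n$. Any further sensors copy sensor $n$ and cost $1$ each.

*Step 3: the contexts.* For $k\in\mathcal K$, the function $\bar H_k-\max_{j<k}H_j$ is negative at $z_0$ by (L3), and positive at $q_{ki}$ by (10). Let $x_{ki}=(1-\theta)z_0+\theta q_{ki}$ be its first zero on the segment between them. This point depends only on the signs $\sigma_{k'i'}$ with $k'<k$.

Since $H_0=0$, we have $0\le\bar H_k(x_{ki})\le-(1-\theta)a+\theta/8$, which forces $\theta\ge a$. Using Step 1, (L3) and (10), we obtain at $x_{ki}$

$$H_k-\max_{j<k}H_j=\theta\varepsilon\sigma_{ki},\qquad H_k-H_j\ge\frac{a\kappa}4\ \ (j>k),\qquad g_k\ge\frac{av}2.\tag{11}$$

In *phase* $(k,i)$, the context $x_{ki}$ is shown $m$ times. The phases run in lexicographic order, and any remaining rounds use $z_0$.

By (11), if $\sigma_{ki}=1$, every action other than $k$ has regret at least $a\varepsilon$ in this phase. If $\sigma_{ki}=-1$, action $k$ has regret at least $a\varepsilon$. Call an action $j>k$ in phase $(k,i)$ an *overshoot*. Each overshoot has regret at least $a\kappa/4$.

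*Step 4: information.* If some $\sigma$ gives $\mathbb ER_T>\varepsilon T$, we are done by (9). Otherwise, the expected number of overshoots is at most $4\varepsilon T/(a\kappa)$ under every $\sigma$.

Let $\sigma$ and $\sigma'$ differ only at $(k,i)$. They produce the same contexts up to the end of phase $(k,i)$. We bound the Kullback–Leibler divergence between the two histories up to that time by the chain rule, using $\mathrm{KL}\le\chi^2$ in each round.

The feedback of action $j$, including the label, is a function of $y$ and $\min\{J,j+1\}$. Its law does not involve $D_k$ if $j<k$. Moreover, $\psi_{ki}(x_{ki'})=0$ for $i'\ne i$. Only two kinds of rounds therefore contribute.

- *Action $k$ in phase $(k,i)$.* Two atoms of $\min\{J,k+1\}$ change, each by at most $2\varepsilon$. Their masses are at least $av/2$ and $1/5$. The divergence is at most $4\varepsilon^2(2/(av)+5)\le12\varepsilon^2/(av)$.
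- *An overshoot.* Two atoms of $J$ change, each by at most $4\varepsilon/\kappa$. Their masses are at least $1/(16n)$. The divergence is at most $512n\varepsilon^2/\kappa^2$.

By (9), for large $C_1$ the total divergence is at most

$$\frac{12m\varepsilon^2}{av}+\frac{2048\,n\,\varepsilon^3T}{a\kappa^3}\le\frac14+\frac{2048}{a\sqrt{C_1}}\le\frac12 .$$

Consider the event that action $k$ is played in at least half of phase $(k,i)$. By Pinsker's inequality, its probabilities under $\sigma$ and $\sigma'$ differ by at most $1/2$. The expected regret of that phase, averaged over the two instances, is thus at least $a\varepsilon m/8$.

Averaging over all $\sigma$ and summing over the $d|\mathcal K|$ phases gives expected regret at least $a\varepsilon T/16$. The claim follows from (9). ∎

*Proof of Theorem 2:* Apply Lemma 4 to the ladder of Lemma 3, for which $n^5\kappa^{-6}\le(16b)^6r^{11}$. ∎

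**Corollary 1:** Assume (1), (2) and $T\ge C_0d^3r^{11}$. For worst-case costs, the minimax regret is

- $\tilde\Theta(\sqrt{dT})$ if $\mathcal C$ is centrally symmetric;
- $\tilde\Theta\big(\min\{N,d\}^{1/(2p)}\sqrt{dT}\big)$ if $\mathcal C=\{x\ge0:\|x\|_p\le1\}$ with $1\le p<\infty$.

*Proof:* Projections of a symmetric body are symmetric, so $\alpha_N=1$ in the first case. In the second case we show that $r^{1/p}\le\alpha_N\le(r+1)^{1/p}$.

Project onto the first $r$ coordinates. Apply Lemma 1(i) to the functions $r^{1/p-1}x_i$, $i\in[r]$, together with one minus their sum. Their maxima add up to $1+r^{1/p}$, which proves the lower estimate.

For the upper estimate, let $p'$ be the conjugate exponent. Lemma 1(ii) supplies at most $r+1$ nonnegative functions $f_i(x)=f_i(0)+w_i'x$ that sum to one and whose maxima sum to $1+\alpha_N$. Since $\max f_i=f_i(0)+\|w_i^+\|_{p'}$, we get $\alpha_N=\sum_i\|w_i^+\|_{p'}$.

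Setting to zero the coordinates of $x$ on which $w_i$ is positive keeps $x$ in $\mathcal C$. Nonnegativity of $f_i$ at the new point gives $f_i(x)\ge(w_i^+)'x$. Hence $\|\sum_iw_i^+\|_{p'}\le1$. As the $w_i^+$ are nonnegative, the vector of norms $(\|w_i^+\|_{p'})_i$ also has $\ell_{p'}$-norm at most one. Hölder's inequality finishes the proof. ∎

A subset of a ball can thus be harder than the ball itself. The reason is that (3) is imposed only on $\mathcal C$, so a smaller context set admits more cascades.

## III. Extension to I.I.D. Contexts

The lower bound relied on the order in which contexts arrive. The factor $\alpha_N$ disappears when the adversary loses control of that order.

**Theorem 3:** Assume (1) and (2), and let the contexts be i.i.d. from an unknown distribution on $\mathcal C$. There is a policy with

$$\mathbb ER_T=O\Big(\sqrt{dT\log(2NT)\log(2dT)}\Big),$$

where the implied constant is absolute.

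*Proof:* Actions of total cost above one are never optimal. Let $\mathcal A_0(x)$ contain all other actions, each of which has regret at most $2$. Epoch $e=0,1,\dots$ lasts $2^e$ rounds, during which the policy plays $k_e(x)=\max\mathcal A_e(x)$.

At the end of the epoch, with sums over its rounds satisfying $I_t\ge k$, form

$$V_k=\frac I{d+1}+\sum\xi_t\xi_t',\qquad\hat G_k(x)=\xi(x)'V_k^{-1}\sum\xi_t\mathbf 1\{\hat y^0_t\ne\hat y_t^k\}.$$

Clip $\hat G_k$ to $[0,1]$. Let $\beta=1+\sqrt{\log(2NT)}$ and

$$\omega_e(x)=\beta\min\Big\{1,\|\xi(x)\|_{V_{k_e(x)}^{-1}}\Big\}.$$

The set $\mathcal A_{e+1}(x)$ retains the actions of $\mathcal A_e(x)$ whose estimated net benefit is within $2\omega_e(x)$ of the best estimate in that set.

Fix $x$. Given the earlier epochs and the contexts of epoch $e$, the actions of that epoch are fixed and its rounds are independent. Before clipping, the bias of $\hat G_k(x)$ is at most $\|\xi(x)\|_{V_k^{-1}}$, since the coefficient vector of $G_k$ has squared norm at most $d+1$. By Hoeffding's inequality, the error exceeds $\beta\|\xi(x)\|_{V_k^{-1}}$ with probability at most $2/(2NT)^2$.

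Also $V_k\succeq V_{k_e(x)}$ for $k\le k_e(x)$. So with probability at least $1-1/T$, in every epoch every action in $\mathcal A_e(x)$ has estimation error at most $\omega_e(x)$. On this event an optimal action always survives, and $k_{e+1}(x)$ has regret at most $4\omega_e(x)$.

To bound $\omega_e$, condition on the earlier epochs and add one fresh context to those of epoch $e$. For each of these $2^e+1$ contexts, compute its width from all the others. Sort the contexts by decreasing $k_e$. The matrix used for a context then includes every context before it in this order.

The inequality $\min\{1,s\}\le2\log(1+s)$ and a telescoping of determinants bound the sum of the squared widths by $2\beta^2(d+1)\log(1+(d+1)(2^e+1))$. By exchangeability, the fresh context $x$ satisfies

$$\mathbb E\,\omega_e(x)^2=O\big(\beta^2d\log(2dT)/2^e\big).$$

Each round of epoch $e+1$ has expected regret at most $4\,\mathbb E\,\omega_e(x)+2/T$. Summing over the epochs proves the theorem. ∎

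## IV. Dropping the Dominance Assumption

Dominance was introduced as a substitute for labels. Through (4) it also limits the noise, and labels cannot replace it in that role.

**Theorem 4:** Keep (2), replace (1) by $\gamma_0\ge\dots\ge\gamma_N$ on $\mathcal C$, and reveal the label after every round. There is an absolute constant $C_2$ such that, for every convex body, suitable costs and $T\ge C_2d^3N^{17}$, every policy has $\mathbb ER_T\ge C_2^{-1}\sqrt{NdT}$ on some instance with a fixed context sequence.

*Proof:* Choose an affine $\phi$ with $\phi(\mathcal C)=[0,1]$. Take $n=N$, $\mathcal K=\{k\in[N]:k\ge N/2\}$ and

$$f_k=\frac\phi{8N},\qquad\bar c_k=\frac{N+k-1}{16N^2},\qquad\phi(z_0)=0,\qquad\phi(z_k)=\frac{N+k-1/2}{2N}.$$

Then $f_j(z_k)-\bar c_j=(k-j+1/2)/(16N^2)$, so (L1) holds with $\kappa=1/(32N^2)$. Condition (L3) holds because $\bar H_k(z_0)$ decreases in $k$ and is at most $-1/32$ on $\mathcal K$.

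Repeat the proof of Lemma 4 with $v=1/8$. Use the same formula for the error rates, but make the errors of different sensors independent given the context.

Condition (L2) served only to bound the first divergence in Step 4. Now flipping $\sigma_{ki}$ changes just one Bernoulli parameter, $\gamma_k\in[1/5,1/2]$. The two divergences in Step 4 are therefore at most $25\varepsilon^2$ and $100\varepsilon^2/\kappa^2$. Both are below the bounds used there, so the conclusion holds with $|\mathcal K|v\ge N/16$. ∎

On a ball or a cube, a learner with dominance and no labels thus has worst-case regret $\tilde O(\sqrt{dT})$. A learner with every label and only ordered error rates has worst-case regret $\Omega(\sqrt{NdT})$ for large $T$.

## V. Relationship to Earlier Work

**Sensor selection.** The cascade without contexts was developed by Hanawal, Szepesvári and Saligrama and by Verma, Hanawal, Szepesvári and Saligrama.[^5] The latter authors also treated contexts.[^6] They obtain logarithmic regret for i.i.d. contexts under a logistic disagreement model, a nondegenerate covariance and weak dominance with a positive margin. They mention the cascade's side observations as a possible source of tighter bounds. Our results use the stronger dominance assumption (1), but need no margin or covariance condition and allow adversarial contexts.

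**Linear bandits.** The variable $\mathbf 1\{\hat y^0\ne\hat y^k\}$ is observed under action $k$ and has mean $G_k$. The problem is therefore a linear contextual bandit of dimension $N(d+1)$, which is the source of the bound $\tilde O(\sqrt{NdT})$ quoted in Section I.[^7] Theorem 1 improves it by a factor $\sqrt{N/\alpha_N}$, up to logarithms.

**One-sided feedback.** The closest work in technique is that of Han, Zhou and Weissman on first-price auctions.[^8] They separate stochastic from adversarial contexts under one-sided feedback. In their general model with many adversarial contexts, the regret grows polynomially with the number of actions. They avoid this growth for auctions by splitting a distribution function into pieces whose variances sum to at most one.

We borrow this splitting idea, the use of elimination for stochastic contexts, and the device of ordering contexts against the direction of feedback. That device also underlies the lower bounds of Wen, Han and Zhou for feedback graphs.[^9] In the auction model, the unknown distribution does not depend on the context. Here it does, and the variance budget becomes the geometric quantity in (4).

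**Convex geometry.** Matsumoto and Kimura proved that the information storable in a convex state space equals one plus its Minkowski asymmetry.[^4] Lemma 1 is that identity together with Carathéodory's theorem. To our knowledge, the characterization of regret by $\alpha_N$ is new, as is Lemma 3, which shows that one cascade with one cost vector realizes a constant fraction of this budget on every convex body.

[^1]: M. Hanawal, J. Wang, V. Saligrama and C. Szepesvári. Label prediction under partial monitoring. Manuscript.

[^2]: V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001. K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

[^3]: N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999. D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

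[^4]: K. Matsumoto and G. Kimura. Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162, Theorem 1.

[^5]: M. Hanawal, C. Szepesvári and V. Saligrama. Unsupervised sequential sensor acquisition. AISTATS, 2017. A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sensor selection. AISTATS, 2019, arXiv:1901.04676.

[^6]: A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sequential selection with contextual information. NeurIPS, 2020, arXiv:2010.12353.

[^7]: W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011. See also Foster and Rakhlin, cited above.

[^8]: Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

[^9]: Y. Wen, Y. Han and Z. Zhou. Stochastic contextual bandits with graph feedback: from independence number to MAS number. NeurIPS, 2024.
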